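# BALANCE LEAKAGE IN TEST-TIME ADAPTATION: SHARP ACCURACY CEILINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time adaptation (TTA) is usually analyzed with independent target samples, yet it is often evaluated on shuffled benchmarks with exactly $n$ samples per class. On such a benchmark, each unlabeled sample carries information about the labels of the others, so a method can exceed the Bayes accuracy. We call this effect balance leakage and determine its worst-case size over all class counts and class-conditional distributions. As $n\to\infty$, the largest possible excess is asymptotic to $1/(2\sqrt{\pi n})$ under transductive inference, and to $\pi/2-1$ times this value under online inference. We construct benchmarks on which the logit standardization of the recent method EXACT approaches both constants as the number of classes grows. We also show that, when the class-conditional distributions are known, one running sum per class gives online accuracy within $(1+\log n)/n$ of the optimum. No upper bound depends on the number of classes or assumes that the classes overlap.

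## 1 INTRODUCTION

Test-time adaptation lets the prediction for one target sample depend on other, unlabeled samples. EXACT (Anonymous, 2027) does this in two ways. With little data, it standardizes each logit channel using global statistics. With more data, it builds class prototypes from Sinkhorn assignments with a uniform class marginal.

The estimation bounds for EXACT assume i.i.d. samples. Under that assumption, no method can exceed the Bayes accuracy of the target distribution. Its corruption benchmarks, however, are not i.i.d. Each domain of ImageNet-C, CIFAR-100-C and CIFAR-10-C has exactly 50, 100 and 1000 images per class, respectively. If many other images resemble class $c$, the current image is less likely to belong to $c$. The Bayes accuracy is then no longer a ceiling. This leads to our question: *how much accuracy can any method obtain from exact balance, and which target statistics does it need?*

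We answer this question for uniformly shuffled benchmarks with $n$ independent samples from each of $C$ classes. We make three contributions:

- **Global statistics suffice online.** Given the class-conditional distributions, a rule that stores only $C$ channel sums is within $(1+\log n)/n$ of the best online accuracy, for every $n$, $C$ and distribution.
- **Sharp ceilings.** Uniformly over $C$ and the distributions, the excess over the Bayes accuracy is at most $(\pi/2-1+o(1))/(2\sqrt{\pi n})$ online and at most $(1+o(1))/(2\sqrt{\pi n})$ transductively.
- **A matching example.** On an explicit family of benchmarks, the global branch of EXACT attains both constants in the limit $n\to\infty$ followed by $C\to\infty$. No prototype, threshold or fusion rule can improve its leading-order gain in this limit.

## 2 Related Work

**Test-Time Adaptation.** Veilleux et al. (2021) observed that transductive few-shot methods exploit balanced query sets. Zanella et al. (2025) studied related evaluation assumptions in TTA. Recent theory addresses recovery after a shift (Zhou et al., 2026) and identifiability from unlabeled data (Jhawar & Wang, 2026). We quantify the accuracy that the evaluation protocol itself makes available.

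**Compound Decisions.** Transductive leakage is the gap between the separable and permutation-invariant oracles of compound decision theory (Hannan & Robbins, 1955; Greenshtein & Ritov, 2009). The closest general bound we know is Corollary 1.7 of Han & Niles-Weed (2024). For $N$ samples, it gives a per-sample gap of at most $\sqrt{6D(e\Delta)^{3\kappa}/N}$. Here $D$, $\Delta$ and $\kappa$ are the $\chi^2$ diameter, Hellinger singularity and $\chi^2$ capacity of the family. This bound is infinite if two classes have disjoint supports, and otherwise it can be exponential in $C$. Liang & Han (2025) sharpen the underlying divergence bounds and treat squared loss in Gaussian and Poisson models. For balanced classification, we remove the dependence on the family, find the optimal constant, and solve the online problem.

**Inference from Known Class Counts.** Diaconis & Graham (1981) study card guessing with feedback about earlier cards. Busa-Fekete et al. (2024) bound the advantage from releasing the proportion of $k$ binary labels by $\widetilde O(k^{-1/2})$. Our setting has arbitrarily many classes, and both past and current labels are seen through an arbitrary noisy channel.

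## 3 Method

### 3.1 Problem Setup and Overview

Let $f_1,\dots,f_C$ be class-conditional densities with respect to a common measure, with $C\ge2$. An observation may be an image, a feature vector or a logit vector. Let $X$ have density $C^{-1}\sum_cf_c$, and define

$$p_c(x)=\frac{f_c(x)}{\sum_df_d(x)},\qquad \mathrm{Acc}^*=\mathbb E\max_cp_c(X),\qquad u=1-\mathbb E\|p(X)\|_2^2. \tag{1}$$

Thus $\mathrm{Acc}^*$ is the Bayes accuracy, and $u$ measures class ambiguity. Logarithms are natural.

A *balanced benchmark* consists of $n$ independent draws from each $f_c$, presented in uniformly random order as $X_1,\dots,X_N$, where $N=nC$. An online method predicts the label $Y_i$ from $X_1,\dots,X_i$. A transductive method uses all $N$ observations. Neither sees any label.

Let $\mathrm{Acc}^{\rm on}$ and $\mathrm{Acc}^{\rm tr}$ be the best expected stream-average accuracies of randomized methods that know $n$ and all the $f_c$. They bound the accuracy of every TTA method. The worst-case leakages are

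$$G^{\rm on}(n)=\sup_{C,f}\,(\mathrm{Acc}^{\rm on}-\mathrm{Acc}^*),\qquad G^{\rm tr}(n)=\sup_{C,f}\,(\mathrm{Acc}^{\rm tr}-\mathrm{Acc}^*). \tag{2}$$

We generate the order by giving the samples independent uniform arrival times in $[0,1]$. The sorted times are independent of the labeled sequence, so a method can simulate them itself. Revealing them does not change the optimal accuracy.

### 3.2 Prediction Using Global Statistics

Define the overlap matrix $V=C\,\mathbb E[p(X)p(X)^\top]$, as in Han & Niles-Weed (2024). Its entries are $V_{cd}=\int f_cp_d$. It is positive semidefinite and doubly stochastic, so its eigenvalues lie in $[0,1]$. Their mean is $1-u$.

Suppose that $x$ arrives at time $t<1$, and let $\omega$ be the multiset of earlier observations. We use the rule

$$s=\sum_{x'\in\omega}p(x'),\qquad \lambda=-\frac1n(I-tV)^{-1}(s-nt\mathbf 1),\qquad \hat y=\arg\max_c\,p_c(x)(1+\lambda_c). \tag{3}$$

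The past enters only through the channel sums $s$. For every $n$, $C$ and $f$, the expected accuracy of this rule is at least

$$\mathrm{Acc}^{\rm on}-\frac{1+\log n}{n}. \tag{4}$$

Appendix A.1 proves this by showing that the full likelihood ratio is nearly affine in $s$. Once the target distribution is known, all other statistics together add only $O(\log n/n)$ to online accuracy.

### 3.3 Accuracy Ceilings

For every $n$, $C$ and $f$,

$$\mathrm{Acc}^{\rm on}-\mathrm{Acc}^*\le\frac{\pi/2-1}{2\sqrt{\pi n}}+\frac{3(1+\log n)}{2n}. \tag{5}$$

The proof, in Appendix A.2, uses the randomness of the samples that have not yet arrived. Transductive inference has no such samples and needs a different argument. Appendix A.3 shows that

$$\mathrm{Acc}^{\rm tr}-\mathrm{Acc}^*\le\sqrt{\frac{u(1-u)+\delta_n}{\pi n}},\qquad \delta_n=O\!\left(\frac{\log\log n}{\log n}\right), \tag{6}$$

where $\delta_n$ depends only on $n$.

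## 4 An Extremal Benchmark

### 4.1 Setup and Evaluation Protocols

**Dataset.** In the *decoy benchmark* with $C\ge3$ classes, an observation of class $c$ is the unordered pair $\{c,d\}$, with $d$ uniform among the other classes. The frozen logits are 1 on these two candidates and 0 elsewhere. The frozen classifier is Bayes optimal, with accuracy $1/2$, so there is no shift to correct.

**Rule.** We use the global branch of EXACT throughout, called Always-$P_u$ in that paper. It subtracts each channel's observed mean, divides by its observed standard deviation, and predicts the largest score. Its subsequent row standardization and softmax do not change the prediction. We give constant channels score zero, and break ties first by the raw logit and then uniformly.

### 4.2 Main Results

On this benchmark, Always-$P_u$ selects the candidate that has appeared less often. Appendix A.4 computes its gain. Together with Eqs. 5 and 6, the computation gives

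$$\lim_{n\to\infty}\sqrt n\,G^{\rm tr}(n)=\frac1{2\sqrt\pi},\qquad \lim_{n\to\infty}\sqrt n\,G^{\rm on}(n)=\frac{\pi/2-1}{2\sqrt\pi}. \tag{7}$$

Online evaluation therefore retains about 57% of the worst-case leakage for large $n$.

For fixed $n$ and $C\to\infty$, the transductive gain of Always-$P_u$ converges to

$$\tfrac12\Pr\big(\Pi-\Pi'\in\{0,1\}\big), \tag{8}$$

where $\Pi,\Pi'$ are independent Poisson variables of mean $n$. At $n=50$, this is about 3.98 percentage points. The same rule gains nothing on an i.i.d. stream from the same distribution.

### 4.3 Scope of the Ceilings

**Reference accuracy.** The ceilings concern accuracy above $\mathrm{Acc}^*$. They do not limit the gain from repairing a classifier that lies below $\mathrm{Acc}^*$, where prototypes may be essential. Nor does the example show that the reported gains of EXACT come from leakage.

**Finite support.** The remainder in Eq. 5 exceeds the leading term at $n=50$, and Eq. 6 is asymptotic. We do not claim that 3.98 points is the maximum at that size.

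**Online batch size.** The optimal accuracy on one sample increases from $\mathrm{Acc}^*$ to $\mathrm{Acc}^{\rm tr}$ with the number of other visible samples. Batches of size $B$ reveal at most $B-1$ extra samples per prediction. By telescoping, they add at most $(B-1)G^{\rm tr}(n)/N$. The online constant is therefore unchanged when $B=o(N)$.

## 5 Conclusion

Exact class balance raises the attainable accuracy by an amount whose worst case is governed by the number of samples per class. We determined its sharp asymptotic constant under both inference protocols. Global statistics already attain these constants, so avoiding Sinkhorn normalization or transductive evaluation does not remove the effect. Evaluation on i.i.d. target samples does.

## A THEORETICAL ANALYSIS

We use the following theorem of Goldstein (2010). If $S$ is a sum of independent centered variables $\xi_i$ and has variance $\sigma^2>0$, then the Wasserstein-1 distance from $S/\sigma$ to a standard normal is at most $\sigma^{-3}\sum_i\mathbb E|\xi_i|^3$. In particular, if all $|\xi_i|\le b$,

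$$\mathbb E|S|\le\sqrt{2/\pi}\,\sigma+b. \tag{9}$$

### A.1 Near-Sufficiency of Global Statistics

Fix $t\in(0,1)$. Consider independent slots $\xi_{c,j}$, for $c\le C$ and $j\le n$. Each slot contains a draw from $f_c$ with probability $t$, and otherwise contains an empty symbol $\bot$. Let $M$ be the law of the multiset $\omega$ of nonempty values. Let $M_c$ be its law given $\xi_{c,1}=\bot$, and put $\ell_c=dM_c/dM\le1/(1-t)$.

The past of a class-$c$ sample arriving at time $t$ has law $M_c$. The order of that past carries no further information. Hence a rule $\hat y(x,\omega)$ has accuracy

$$\mathbb E\big[p_{\hat y}(X)\,\ell_{\hat y}(\omega)\big] \tag{10}$$

at time $t$, where $\omega\sim M$ is independent of $X$. In A.1 and A.2, functions of $\omega$ are integrated under $M$, and $\|\cdot\|$ denotes the $L^2$ norm under the slot distribution.

**Proposition 1** (Linearization). *For every $n$, $C$, $f$, class $c$ and $t\in(0,1)$,*

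$$\|\ell_c-1-\lambda_c\|\le\frac{\sqrt t}{n(1-t)}. \tag{11}$$

*Consequently, the rule in Eq. 3 has the accuracy guarantee in Eq. 4.*

*Proof.* Let $g=\ell_c-1-\lambda_c$. Since $\mathbb Es=nt\mathbf 1$, we have $\mathbb Eg=0$.

**Orthogonality.** For bounded $\phi$, put $\Phi=\sum_{x\in\omega}\phi(x)$ and $m_d=\int f_d\phi$. Emptying one class-$c$ slot gives $\mathbb E[(\ell_c-1)\Phi]=-tm_c$. Independence of the slots gives

$$\operatorname{Cov}(s,\Phi)=n\sum_d\Big(t\!\int f_d\,p\,\phi-t^2m_d\!\int f_d\,p\Big)=nt(I-tV)m. \tag{12}$$

Thus $\mathbb E[\lambda_c\Phi]=-tm_c$, and $\mathbb E[g\Phi]=0$ for every such $\Phi$. In particular, $\mathbb E[g\lambda_c]=0$.

**Swapping two slots.** Fix a bounded version of $g$. For $d\ne e$, define its Hoeffding (1948) components by integrating over the remaining slots:

$$h_d(x)=\mathbb E[g\mid\xi_{d,1}=x],\qquad h_{de}(x,y)=\mathbb E[g\mid\xi_{d,1}=x,\ \xi_{e,1}=y]-h_d(x)-h_e(y).$$

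Components belonging to different pairs of slots are orthogonal, so

$$n^2\sum_{d<e}\|h_{de}\|^2\le\|g\|^2. \tag{13}$$

Set $r_d=h_d-h_d(\bot)$. Since $g$ depends only on the multiset, swapping the values $x$ and $\bot$ between two slots leaves it unchanged. Therefore

$$r_d(x)-r_e(x)=h_{de}(\bot,x)-h_{de}(x,\bot). \tag{14}$$

Let $\bar r=\sum_dp_dr_d$ and $H=\sum_d\|h_d\|^2$. Each $h_d$ has mean zero, and $r_d(\bot)=0$. Orthogonality with $\phi=\bar r$ gives $\sum_d\int f_dh_d\bar r=0$. It follows that

$$H=t\sum_d\int f_dh_d\,(r_d-\bar r).$$

By Cauchy–Schwarz,

$$H\le t\sum_d\int f_d(r_d-\bar r)^2=t\sum_{d<e}\int f_dp_e(r_d-r_e)^2.$$

Since $p_d+p_e\le1$, Cauchy–Schwarz also gives $f_dp_e(a-b)^2\le f_ea^2+f_db^2$ for real $a,b$. Moreover,

$$\|h_{de}\|^2\ge t(1-t)\int\big[f_e(x)h_{de}(\bot,x)^2+f_d(x)h_{de}(x,\bot)^2\big].$$

Combining these facts with Eqs. 13 and 14 yields

$$H\le\frac{\|g\|^2}{n^2(1-t)}. \tag{15}$$

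**Closing the bound.** By orthogonality, $\|g\|^2=\mathbb E[\ell_cg]=h_c(\bot)$. The function $h_c$ has mean zero and $\bot$ has probability $1-t$, so $h_c(\bot)^2\le\frac t{1-t}\|h_c\|^2$. Eq. 15 now gives $\|g\|^4\le t\|g\|^2/(n(1-t))^2$, which is Eq. 11.

Write $g_c$ for the residual of class $c$. By Eq. 10, the loss from maximizing $p_c(1+\lambda_c)$ instead of $p_c\ell_c$ is at most $\mathbb E\sum_cp_c|g_c|\le1/(n(1-t))$. It is also at most 1. Finally,

$$\int_0^1\min\Big\{1,\frac1{n(1-t)}\Big\}\,dt=\frac{1+\log n}{n}.\qquad\square$$

### A.2 The Online Ceiling

**Proposition 2** (Online leakage). *For every $n$, $C$ and $f$, the excess accuracy $\gamma_t$ of the optimal rule at time $t\in(0,1)$ satisfies*

$$\gamma_t\le\frac12\sqrt{\frac{t}{\pi n(2-t)}}+\frac{3}{2n(1-t)}. \tag{16}$$

*Consequently, Eq. 5 holds.*

*Proof.* For a vector $z$, write $z_p=\sum_cp_c(X)z_c$. We have $\mathbb E[\ell_p\mid X]=1$, and the numbers $p_c(\ell_c-\ell_p)$ sum to zero. Hence

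$$\gamma_t=\mathbb E\big[\max_cp_c\ell_c-\ell_p\max_cp_c\big]\le\frac12\,\mathbb E\sum_cp_c|\ell_c-\ell_p|. \tag{17}$$

Substitute $\ell_c=1+\lambda_c+g_c$. By Proposition 1, the residuals contribute at most $\frac12(\mathbb E\sum_cp_cg_c^2)^{1/2}\le1/(2n(1-t))$.

The matrix $(I-tV)^{-1}$ is entrywise nonnegative with row sums $1/(1-t)$. Given $X$, the variable $\lambda_c-\lambda_p$ is therefore a sum of independent centered terms bounded by $2/(n(1-t))$. Eq. 9 gives

$$\gamma_t\le\frac{J}{\sqrt{2\pi}}+\frac3{2n(1-t)},\qquad J=\mathbb E_X\sum_cp_c\|\lambda_c-\lambda_p\|.$$

Let $\chi=\mathbb E_X\sum_cp_c\|\lambda_c-\lambda_p\|^2$. Cauchy–Schwarz gives both $J\le\sqrt\chi$ and

$$J\le\mathbb E_X\sum_{c\ne d}p_cp_d\|\lambda_c-\lambda_d\|\le\sqrt{2u\chi}.$$

By Eq. 12, $\operatorname{Cov}(\lambda)=\frac tnV(I-tV)^{-1}$. Let $v_i$ be the eigenvalues of $V$, with mean $v=1-u$. Then

$$\chi=\frac1C\operatorname{tr}\big[(I-V)\operatorname{Cov}(\lambda)\big]=\frac t{nC}\sum_i\frac{v_i(1-v_i)}{1-tv_i}\le\frac tn\cdot\frac{v(1-v)}{1-tv}.$$

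The last step is Jensen's inequality, since the summand has second derivative $-2(1-t)/(1-tv_i)^3\le0$.

Now $v(1-v)\le1/4$ and $\min\{1-v,\frac12\}/(1-tv)\le1/(2-t)$. Thus $J^2\le t/(2n(2-t))$, which proves Eq. 16. Integrate it, using $\gamma_t\le1$ and $\int_0^1\sqrt{t/(2-t)}\,dt=\pi/2-1$, to obtain Eq. 5. $\square$

### A.3 The Transductive Ceiling

We first bound the total leaked information over all benchmark sizes. This supplies one small size at which the bound has the sharp constant. Averaging over blocks then transfers the bound to size $n$.

#### A.3.1 Information across benchmark sizes

Let $\mu_c^k$ be the law of a multiset with $k-1$ independent draws from class $c$ and $k$ from every other class. For the benchmark with $k$ samples per class, define

$$I_k=I(Y_1;X_2,\dots,X_{kC}\mid X_1).$$

Adding one independent draw per class maps $\mu_c^k$ to $\mu_c^{k+1}$. By data processing, $I_k$ is nonincreasing. The next proof adapts the sequential revealing argument of Radhakrishnan (1997).

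**Lemma 1.** *For every $K\ge1$,*

$$\sum_{k=1}^K\Big(1-\frac1{2k}\Big)I_k\le1+\frac{1-u}2\log K. \tag{18}$$

*In particular, $KI_K\le\sum_{k\le K}I_k\le2+\log K$.*

*Proof.* At size $k$, write $\mathbf X,\mathbf Y$ for all observations and labels. Put $E_k=H(\mathbf Y\mid\mathbf X)$, with $E_0=0$, and $h=H(Y_1\mid X_1)$. Let $q_{ic}=\Pr(Y_i=c\mid\mathbf X)$ and $u_k=1-\mathbb E\|q_1\|_2^2$.

For each class $c$, independently choose a uniform position $T_c$ among those with label $c$. Given $T$, the remaining positions form a benchmark of size $k-1$, independent of the selected observations. Expanding $H(\mathbf Y,T\mid\mathbf X)$ in two ways gives

$$E_k+C\log k=H(T\mid\mathbf X)+E_{k-1}.$$

We have $\Pr(T_c=i\mid\mathbf X)=q_{ic}/k$, and the $T_c$ are distinct. Bound the entropy of $T_c$ given $(\mathbf X,T_1,\dots,T_{c-1})$ by its cross-entropy against the distribution proportional to $q_{ic}$ on unused positions. Using $\log(k-z)\le\log k-z/k$,

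$$\begin{aligned}H(T\mid\mathbf X)&\le\sum_c\mathbb E\Big[-\log q_{T_cc}+\log\Big(k-\sum_{d<c}q_{T_dc}\Big)\Big]\\&\le C(h-I_k)+C\log k-\frac1{k^2}\sum_i\sum_{d<c}\mathbb E[q_{id}q_{ic}].\end{aligned}$$

The subtracted term equals $Cu_k/(2k)$. Therefore $E_k-E_{k-1}\le C\big(h-I_k-u_k/(2k)\big)$.

At size $K$, the observations are independent given the labels, so $I(\mathbf X;\mathbf Y)\le KC(\log C-h)$. The bounds $(KC)!\ge(KC/e)^{KC}$ and $K!\le e\sqrt K(K/e)^K$ then give

$$E_K\ge\log\frac{(KC)!}{(K!)^C}-KC(\log C-h)\ge KCh-C\big(1+\tfrac12\log K\big).$$

Comparing the two estimates shows that $\sum_{k\le K}\big(I_k+u_k/(2k)\big)\le1+\frac12\log K$.

Finally, $\mathbb E[q_1\mid X_1]=p(X_1)$. The vector $q_1-p$ sums to zero, so Pinsker's inequality gives

$$u-u_k=\mathbb E\|q_1-p\|_2^2\le\tfrac12\mathbb E\|q_1-p\|_1^2\le I_k.$$

Substitute $u_k\ge u-I_k$ and use $\sum_{k\le K}1/k\ge\log K$. $\square$

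#### A.3.2 Comparing two classes

Fix $c\ne d$. Let a fair sign $\sigma$ select $\omega\sim\mu_c^k$ when $\sigma=1$ and $\omega\sim\mu_d^k$ otherwise. Define $\rho_k=\mathbb E[\sigma\mid\omega]$ and $a_k=\mathbb E\rho_k^2$. Then $\mathbb E|\rho_k|=\mathrm{TV}(\mu_c^k,\mu_d^k)$.

For a quantity $F$ indexed by ordered pairs, write

$$\langle F\rangle=\sum_{c\ne d}\mathbb E[p_c(X)p_d(X)]\,F_{cd},\qquad\text{so that }\langle1\rangle=u.$$

Let $\mu_p^k=\sum_dp_d\mu_d^k$. The argument for Eq. 17, followed by convexity of total variation, gives

$$\mathrm{Acc}^{\rm tr}-\mathrm{Acc}^*\le\mathbb E\sum_cp_c\,\mathrm{TV}(\mu_c^n,\mu_p^n)\le\big\langle\mathbb E|\rho_n|\big\rangle. \tag{19}$$

The next lemma uses the projection idea behind Fisher information inequalities (Stam, 1959; Artstein et al., 2004).

**Lemma 2.** *For $k\le m$ and $r=\lfloor m/k\rfloor$,*

$$a_k\ge\frac{ra_m}{1+ra_m},\qquad(1-a_k)^4\,\mathbb E\rho_m^4\le\frac7{r^2},\qquad(1-a_k)\,\mathbb E|\rho_m|\le\sqrt{\frac{2a_k}{\pi r}}+\frac2r. \tag{20}$$

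*Proof.* In the labeled sample at size $m$, take $r$ disjoint blocks. Each contains $k-1$ draws from the class selected by $\sigma$ and $k$ from every other class. Given $\sigma$, their multisets $\omega_1,\dots,\omega_r$ are i.i.d.

The complement of any one block has $m-k$ draws from every class, and is independent of that block and $\sigma$. The tower property gives $\mathbb E[\rho_k(\omega_i)\mid\omega]=\rho_m$. Also $\mathbb E[\rho_k\mid\sigma]=a_k\sigma$, because $\mathbb E\rho_k=0$ and $\mathbb E[\sigma\rho_k]=a_k$. With $\zeta_i=\rho_k(\omega_i)-a_k\sigma$, we obtain

$$(1-a_k)\rho_m=\mathbb E[\bar\zeta\mid\omega],\qquad\bar\zeta=\frac1r\sum_i\zeta_i.$$

Given $\sigma$, the $\zeta_i$ are i.i.d. and centered, are bounded by 2, and have variance at most 1. Hence $\mathbb E\bar\zeta^2=a_k(1-a_k)/r$ and $\mathbb E\bar\zeta^4\le4/r^3+3/r^2$. Applying Eq. 9 given $\sigma$ and averaging gives $\mathbb E|\bar\zeta|\le\sqrt{2a_k/(\pi r)}+2/r$. Conditional Jensen proves all three claims, the first being trivial if $a_k=1$. $\square$

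**Lemma 3.** *We have $\langle a_k\rangle\le2I_k$. For every set $\mathcal G$ of pairs and every $0<\varepsilon\le1/4$,*

$$\langle a_k\mathbf 1_{\mathcal G}\rangle\le(1+7\varepsilon)I_k+\varepsilon^{-4}\big\langle\mathbf 1_{\mathcal G}\,\mathbb E\rho_k^4\big\rangle. \tag{21}$$

*Proof.* Fix $x$ and restrict to classes with $p_c(x)>0$. Put $L_c=d\mu_c^k/d\mu_p^k$, $\psi(L)=L\log L-L+1$ and $\Psi=\sum_cp_c\psi(L_c)$. Then

$$I_k=\mathbb E_X\!\int\Psi\,d\mu_p^k,\qquad\rho_k=\frac{L_c-L_d}{L_c+L_d},\qquad a_k=\int Q_{cd}\,d\mu_p^k,\qquad Q_{cd}=\frac{L_c+L_d}2\rho_k^2,$$

with $0/0=0$. We use the elementary bounds $\psi(L)\ge(\sqrt L-1)^2$ and $\psi(L)\ge(L-1)^2/(2\max\{L,1\})$.

Since $Q_{cd}\le(\sqrt{L_c}-\sqrt{L_d})^2$, we have $\sum p_cp_dQ_{cd}\le2\Psi$. This proves the first claim. For the second, split the pairs pointwise into three cases.

1. Both $L_c$ and $L_d$ are within $\varepsilon$ of 1. Let $b_c=(L_c-1)\mathbf 1\{|L_c-1|\le\varepsilon\}$. Then $Q_{cd}\le(b_c-b_d)^2/(4(1-\varepsilon))$. These pairs contribute at most $\sum_cp_cb_c^2/(2(1-\varepsilon))\le(1+3\varepsilon)\Psi$.
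2. $|\rho_k|>\varepsilon^2$. Then $Q_{cd}\le\varepsilon^{-4}\frac{L_c+L_d}2\rho_k^4$.
3. $|\rho_k|\le\varepsilon^2$ and, say, $|L_c-1|>\varepsilon$. Then $L_d\le3L_c$ and $\psi(L_c)\ge\varepsilon^2L_c/4$, so $Q_{cd}\le8\varepsilon^2\psi(L_c)$. Including the symmetric case, these pairs contribute at most $16\varepsilon^2\Psi\le4\varepsilon\Psi$.

Summing over $\mathcal G$ and integrating proves Eq. 21. $\square$

#### A.3.3 The sharp constant

**Proposition 3** (Transductive leakage). *There is a sequence $\delta_n=O(\log\log n/\log n)$ such that Eq. 6 holds for every $C$ and $f$.*

*Proof.* We may assume that $n$ exceeds an absolute constant. All implied constants below are absolute. Put

$$\Lambda=\log n,\qquad j=\lceil\Lambda^3\rceil,\qquad K_0=\lceil\Lambda^{11}\rceil,\qquad K=\lfloor n^{1/3}\rfloor,$$

and let $\mathcal G$ be the set of pairs with $a_j\le1/2$.

**Pairs outside $\mathcal G$.** Lemmas 1 and 3 give $\langle\mathbf 1_{\mathcal G^c}\rangle\le4I_j=O(\Lambda^{-2})$.

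If $a_n\le n^{-1/2}$ and $\sqrt n\le k\le n$, the first bound in Eq. 20 gives

$$a_k\ge\frac{na_n}{2k+na_n}\ge\frac{na_n}{3k}.$$

Sum over these $k$ and use $\sum_{k\le n}\langle a_k\rangle\le2(2+\Lambda)$. This gives $\langle a_n\mathbf 1\{a_n\le n^{-1/2}\}\rangle=O(1/n)$.

If $a_n>n^{-1/2}$, then $\sqrt{a_n}\le n^{1/4}a_n$. Also $\langle a_n\rangle\le2I_n=O(\Lambda/n)$. Since $\mathbb E|\rho_n|\le\sqrt{a_n}$, Cauchy–Schwarz yields

$$\big\langle\mathbf 1_{\mathcal G^c}\,\mathbb E|\rho_n|\big\rangle=O\big(\Lambda^{-1}n^{-1/2}+\Lambda n^{-3/4}\big). \tag{22}$$

**Pairs in $\mathcal G$.** Choose $k\in[K_0,K]$ to minimize $kI_k$. By Eq. 18,

$$kI_k\le\frac{(1+1/K_0)\big(1+\frac{1-u}2\log K\big)}{\log(K/K_0)}=\frac{1-u}2+O\Big(\frac{\log\Lambda}\Lambda\Big).$$

On $\mathcal G$, the second bound in Eq. 20, applied from size $j$ to size $k$, gives $\mathbb E\rho_k^4=O(j^2/k^2)$. Hence $a_k=O(j/k)$ on $\mathcal G$. Lemma 3 with $\varepsilon=1/\Lambda$ gives

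$$k\langle a_k\mathbf 1_{\mathcal G}\rangle\le\Big(1+\frac7\Lambda\Big)kI_k+O\Big(\frac{\Lambda^{10}}k\Big)\le\frac{1-u}2+O\Big(\frac{\log\Lambda}\Lambda\Big).$$

Apply the third bound in Eq. 20 from size $k$ to size $n$, with $r=\lfloor n/k\rfloor$. By Cauchy–Schwarz and $\langle1\rangle=u$,

$$\big\langle\mathbf 1_{\mathcal G}\,\mathbb E|\rho_n|\big\rangle\le\Big(1+O\Big(\frac jk\Big)\Big)\left(\sqrt{\frac{2u\langle a_k\mathbf 1_{\mathcal G}\rangle}{\pi r}}+\frac2r\right)\le\sqrt{\frac{u(1-u)+O(\log\Lambda/\Lambda)}{\pi n}}.$$

Adding Eq. 22 changes only the implied constant. Eq. 19 completes the proof. $\square$

### A.4 Attainment by Logit Standardization

**Proposition 4** (Matching example). *Fix $C\ge3$ and $t\in(0,1]$, where $t=1$ denotes transductive inference. Put $\tau=t(C-2)/(C-1)$. On the decoy benchmark, the gain $\eta_t$ of Always-$P_u$ over $\mathrm{Acc}^*$ is nonnegative and satisfies*

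$$\lim_{n\to\infty}\sqrt n\,\eta_t=\frac12\sqrt{\frac\tau{\pi(2-\tau)}}. \tag{23}$$

*Moreover, Eqs. 7 and 8 hold.*

*Proof.* A binary channel with observed mean $m$ has variance $m(1-m)$. A candidate therefore receives score $\sqrt{(1-m)/m}$, while every other class receives a nonpositive score. Thus the rule selects the candidate with the smaller count, breaking ties uniformly.

Condition on true label $c$ and decoy $d$. Each other sample is visible independently with probability $t$. It contributes to the count of $d$ minus the count of $c$ as follows:

- each of the $n$ class-$d$ samples contributes $+1$ with probability $\tau$;
- each of the $n-1$ other class-$c$ samples contributes $-1$ with probability $\tau$;
- each of the remaining $n(C-2)$ samples contributes $+1$ or $-1$, each with probability $t/(C-1)$.

All other contributions are zero. Set aside one class-$d$ sample. The difference is then $Z+\beta$, where $\beta$ is Bernoulli with mean $\tau$ and $Z$ is independent and symmetric. The rule is correct with probability $\Pr(Z+\beta>0)+\frac12\Pr(Z+\beta=0)$. Hence

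$$\eta_t=\frac\tau2\Pr\big(Z\in\{0,1\}\big),\qquad\operatorname{Var}Z=2(n-1)\tau(1-\tau)+2n\tau. \tag{24}$$

For fixed $C$ and $t$, the variable $Z$ is a sum of $n-1$ bounded i.i.d. integer variables of span one and one independent bounded term. By the lattice local limit theorem, both $\Pr(Z=0)$ and $\Pr(Z=1)$ are asymptotic to $(4\pi n\tau(2-\tau))^{-1/2}$. This proves Eq. 23.

Take $t=1$ for transductive inference. For online inference, integrate over $t$ and apply Fatou's lemma. Letting $C\to\infty$ gives the lower bounds in Eq. 7. Propositions 2 and 3 give the matching upper bounds, since $u(1-u)\le1/4$.

Finally, fix $n$ and $t=1$, and let $C\to\infty$. Then $\tau\to1$, and the contributions of classes $c$ and $d$ to $Z$ cancel with probability tending to one. The remaining numbers of $+1$ and $-1$ contributions converge jointly to independent Poisson variables of mean $n$. Eq. 24 gives Eq. 8. $\square$
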